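# Direct search in random subspaces on Lipschitz functions: the worst-case complexity of poll-only StoDARS is doubly exponential in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** StoDARS is a stochastic direct-search method that polls a fixed number of directions in random subspaces. Its analysis gives an $O(\epsilon^{-2})$ expected complexity for smooth objectives, but no rate for Lipschitz ones. This work bounds that rate from both sides for the unconstrained, poll-only method built on a fixed positive spanning set. Let $T$ be the number of iterations needed to reach an $(r,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^n$, $n\ge2$, with initial gap at most $\Delta$. For small $\epsilon/L$ and under explicit conditions on $r$ and $\Delta$, we construct a function on which $\log T\ge\frac{\Delta}{Lr}(cL/\epsilon)^n$ with probability at least $0.9$, with exact function values and any polling order. On a convex function, $T$ can be doubly exponential in $n$ and have infinite expectation. Conversely, under a variance bound on the estimates, we prove an upper bound of the same form with exponent $7n$ for any polling order. For memoryless complete or fixed-order polling and large $\Delta/(Lr)$, the exponent improves to $n$, which matches the lower bound up to the constant $c$. All constants are independent of $n$.

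**Mathematics Subject Classification** 90C15 · 90C56 · 90C60

## 1 Introduction

Direct-search methods minimize a black box by comparing its values at an incumbent solution and at nearby trial points. A main reason for using them is that their convergence theory covers nonsmooth objectives, provided that the poll directions become dense in the unit sphere [3]. This work asks how long that convergence takes for the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is Lipschitz continuous, bounded from below, and possibly available only through noisy estimates.

For smooth objectives, a number of random directions independent of $n$ suffices at each iteration [13, 17]. Dzahini and Wild [9] extended this approach to noisy and nonsmooth problems with StoDARS, which places a positive spanning set (PSS) of $\mathbb R^p$ in a Haar-distributed subspace. They give an $O(\epsilon^{-2})$ expected complexity when the gradient is Lipschitz [9, Theorem 5.2], and Clarke stationarity without a rate when $f$ is locally Lipschitz [9, Theorem 6.1]. The second result relies on an index rule descended from OrthoMADS [1]. The poll sets form a pregenerated list, and the method reuses one entry of the list whenever the stepsize returns to its finest level so far.

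Little is known about the complexity of direct search without smoothness [8]. Garmanjani and Vicente [10] obtained bounds when a smoothing of $f$ is available. The closest upper bound is that of Palmieri, Rinaldi and Shashaani [16]. Their method extrapolates, polls on the order of $\epsilon^{1-n}$ random directions per iteration, and reaches Goldstein stationarity at an expected cost that is polynomial in $1/r$ and $1/\epsilon$ for fixed $n$. Outside direct search, $O(nL^2\Delta r^{-1}\epsilon^{-3})$ evaluations suffice [15].

The closest negative results concern directions that are drawn anew at every iteration. Glasmachers [11] studied premature convergence of the (1+1) evolution strategy, including on ridges. Huang and Zhang [14] proved that probabilistic direct search can fail on convex functions when descent directions are polled too rarely. The index rule of StoDARS is meant to prevent such failures, and these results do not measure its cost.

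We show that the cost is doubly exponential in the dimension. Let $T$ be the first iteration at an $(r,\epsilon)$-Goldstein stationary point. Each bound below holds with probability at least $0.9$, for parameters in the range (4) of Section 2.

- **Lower bounds** (Theorems 3.1 and 3.2). Suppose that $\log(3\delta_{\max}/r)\le(cL/\epsilon)^{n-1}$, where $\delta_{\max}$ is the largest allowed stepsize. Even with exact values, some function has $\log T\ge\frac{\Delta}{Lr}(cL/\epsilon)^n$ for every polling order. Some convex function has $\log T\ge(cL/\epsilon)^{n-1}$, and also $\mathbb E[T]=\infty$.
- **An upper bound for every polling order** (Theorem 4.1). Under a variance bound on the estimates, $\log T\le\frac{\Delta}{Lr}(CL/\epsilon)^{7n}$ up to an additive logarithmic term. The proof also shows that almost surely every accumulation point is Clarke stationary (Corollary 4.1).
- **A matching upper bound** (Theorem 5.1). For complete or fixed-order polling with memoryless estimates, $\log T\le\frac{\Delta}{Lr}(CL/\epsilon)^n$ up to additive terms independent of $\Delta$.

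Thus no expected complexity bound can hold for this method on Lipschitz functions. Even in the plane and at fixed accuracy, its worst-case cost is exponential in the initial gap. The factor $\epsilon^{1-n}$, which [16] pays in poll size, moves into the exponent. To our knowledge, these are the first two-sided complexity bounds on Lipschitz functions for a direct search with dense directions and bounded poll size.

Section 2 describes the algorithm and its stochastic process. Section 3 proves the lower bounds, and Sections 4 and 5 prove the upper bounds. A discussion follows, and two routine proofs are given in appendices.

### Notation

The Euclidean norm is $\|\cdot\|$, the closed ball is $\mathcal B(x,r)$, and $\omega_n$ is the volume of the unit ball. The Clarke subdifferential [6] is $\partial f$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the contraction factor $\tau$ and the PSS $\mathbb D$ introduced below, and not on $n$.

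## 2 StoDARS and its stochastic process

### 2.1 The algorithm

Fix a PSS $\mathbb D=\{d_1,\dots,d_m\}$ of unit vectors of $\mathbb R^p$, and let $n\ge\max\{2,p\}$. Let $U_0,U_1,\dots$ be independent matrices, each formed by the first $p$ columns of a Haar-distributed orthogonal matrix of order $n$. The $t$th poll set is $\mathbb U_t=\{U_td:d\in\mathbb D\}$. Each $U_td_i$ is uniform on the unit sphere, and $U_td_1$ is called the *first direction*. Rotating $\mathbb D$ at random, as in the experiments of [9], does not change the law of the poll sets.

> **Algorithm 1** (StoDARS [9, Algorithm 2], applied to (1))
>
> **[0] Initialization.** Choose $x_0$, $\delta_0>0$, $\gamma>0$, $\tau\in(0,1)$, and $\delta_{\max}=\tau^{-j_{\max}}\delta_0$ with $j_{\max}\in\mathbb N$. Set $\ell_0=t_0=0$. For $k=0,1,\dots$, perform Steps 1–3.
>
> **[1] Estimates.** Obtain estimates $f_k(0)$ of $f(x_k)$ and $f_k(u)$ of $f(x_k+\delta_ku)$ for $u\in\mathbb U_{t_k}$. Call $u$ *acceptable* if $f_k(u)-f_k(0)\le-\gamma\delta_k^2$.
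>
> **[2] Poll.** If some direction is acceptable (*success*), accept one such $u$ and set $x_{k+1}=x_k+\delta_ku$, $\delta_{k+1}=\min\{\delta_k/\tau,\delta_{\max}\}$, $\ell_{k+1}=\ell_k-1$. Otherwise (*failure*), set $x_{k+1}=x_k$, $\delta_{k+1}=\tau\delta_k$, $\ell_{k+1}=\ell_k+1$.
>
> **[3] Index update.** If $\ell_{k+1}\ge\max_{i\le k}\ell_i$, set $t_{k+1}=\ell_{k+1}$. Otherwise set $t_{k+1}=1+\max_{i\le k}t_i$.

Our $\gamma$ is the product $\gamma\varepsilon_f$ of [9]. A repeated index means the same poll set, as in the proof of [9, Proposition 3.3]. The choice among acceptable directions may depend on the whole history, so every polling order is covered.

Let $R_k=\max_{i\le k}\ell_i$. Iteration $k$ is a *record* iteration if $\ell_k=R_k$, and a *fresh* iteration otherwise. The iterations with $R_k=R$ form *stage* $R$. We use the following consequences of the updates throughout.

- Every success is followed by a fresh iteration whose stepsize is at least as large. Consecutive fresh iterations use consecutive new indices.
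- Stage $R$ begins with a record iteration. All its record iterations poll $\mathbb U_R$, and it ends with the first of them that fails.
- If $b_k$ counts the successes before iteration $k$ with stepsize $\delta_{\max}$, then

$$\delta_k=\delta_0\tau^{\ell_k+b_k}.\tag{2}$$

### 2.2 Estimates and zeroth-order convergence

Let $\mathcal F_k$ be generated by iterations $0,\dots,k-1$, and let $\mathcal G_k$ also include $U_{t_k}$. We always assume that the estimates and the polling order do not anticipate unused matrices. That is, given $\mathcal F_k$, the matrices $U_t$ with $t>\max_{i<k}t_i$ keep their joint law. The poll set of a fresh iteration is then independent of the past. The poll set of a record iteration generally is not.

The error at iteration $k$ is

$$e_k=\max_{u\in\mathbb U_{t_k}}\big|f_k(u)-f_k(0)-f(x_k+\delta_ku)+f(x_k)\big|.$$

**Assumption 2.1.** For all $k$, $\mathbb E[e_k^2\mid\mathcal G_k]\le\sigma^2\delta_k^4$, where $\sigma^2=\gamma^2\tau^2(1-\tau^2)/2$.

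This follows from the variance condition [9, Assumption 4.1(ii)], imposed at all $m+1$ points, when the parameter $\beta_f$ there is close enough to one.

**Lemma 2.1.** (Inspired by [5] and [9, Theorem 4.1].) *Let Assumption 2.1 hold, let $\Delta\ge\max\{f(x_0)-\inf f,\gamma\delta_0^2\}$, and put $V=\sum_k|f(x_{k+1})-f(x_k)|$. Then*

$$\mathbb E\sum_k\delta_k^2\le C\Delta/\gamma,\qquad\mathbb E[V]\le C\Delta.\tag{3}$$

*Almost surely, $\delta_k\to0$, $e_k/\delta_k\to0$, and every stage ends.*

*Proof.* See Appendix A. ∎

### 2.3 Stationarity and scaling

Following Goldstein [12], a point $x$ is *$(r,\epsilon)$-stationary* if the convex hull of $\bigcup_{y\in\mathcal B(x,r)}\partial f(y)$ contains a vector of norm at most $\epsilon$. Other points are called *nonstationary*. Let $T$ be the first $k$ for which $x_k$ is $(r,\epsilon)$-stationary.

Let $\mathcal C(L,\Delta)$ be the class of $L$-Lipschitz functions with $f(x_0)-\inf f\le\Delta$. Throughout,

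$$0<\epsilon\le L,\qquad0<r\le\min\{L/\gamma,\ \gamma\delta_0^2/L\},\qquad\Delta\ge\gamma\delta_0^2,\tag{4}$$

and $\chi=3\delta_{\max}/r$.

In all proofs we divide lengths by $r$ and function values by $Lr$. This replaces $\epsilon$, $\Delta$, $\gamma$ by $\epsilon/L$, $\Delta/(Lr)$, $\gamma r/L$, and leaves the run and $\chi$ unchanged. Hence **in proofs**

$$L=r=1,\qquad\sigma\le\gamma\le1\le\gamma\delta_0^2\le\Delta,\qquad1\le\delta_0\le\delta_{\max}=\chi/3.$$

By (2), record iterations of stage $R$ have stepsize at most $\chi\tau^R$.

### 2.4 Uniform directions

Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $v$ be a unit vector, and put $\xi=\langle u,v\rangle$. The density of $\xi$ is a multiple of $(1-\xi^2)^{(n-3)/2}$, with a coefficient at most $\sqrt n$. Also $\mathbb E(\sqrt n\,\xi)^6\le15$. For $0<t\le1$,

$$\mathbb P\big(\sqrt{1-\xi^2}\le t\big)\le t^{n-1},\qquad\mathbb P(\|u-v\|\le t)\ge(t/4)^{n-1}.\tag{5}$$

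The first bound holds because $1-\xi^2$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. The second holds because a cap of radius $t$ has measure at least $\frac12(t/2)^{n-1}$ [4, Lemma 2.3].

**Lemma 2.2.** *Let $u,u'$ be independent uniform unit vectors, $\theta\ge1$, and $\beta\in(0,1)$. Outside an exceptional event of probability at most $\beta$, the vector $u+\theta u'$ has Lebesgue density at most $1/(\beta\omega_n)$. Consequently, for every Borel set $\mathcal S$,*

$$\mathbb P(u+\theta u'\in\mathcal S)\le2\sqrt{\operatorname{vol}(\mathcal S)/\omega_n}.$$

*Proof.* Put $\xi=\langle u,u'\rangle$ and $t^{n-1}=\beta$. The exceptional event is $1-\xi^2<t^2$. Outside it, $\xi$ has density at most $\sqrt n/t$. The radius $\rho=\|u+\theta u'\|$ satisfies $\rho^2=(\theta+\xi)^2+1-\xi^2\ge t^2$ and $d\xi/d\rho=\rho/\theta\le\rho$. By rotation invariance, the density of $u+\theta u'$ is at most

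$$\frac{\sqrt n\,\rho/t}{n\omega_n\rho^{n-1}}\le\frac1{\beta\omega_n}.$$

The last claim follows by optimizing $\beta$. ∎

## 3 Lower complexity bounds

The hard functions are narrow valleys. Fresh iterations pull the iterate to the valley floor and drive the stepsize back to its record level. Progress must then wait for a stage whose poll set contains a direction almost parallel to the valley. After each bend a new such stage is needed, and the record stepsize never recovers.

This section allows any estimates with $e_k\le\gamma\delta_k^2/2$ for all $k$, and in particular exact values. Successes then decrease $f$ by at least $\gamma\delta_k^2/2$, so $\delta_k\to0$ and every stage ends. We also assume, for a sufficiently small constant $c$, that

$$\log\chi\le(cL/\epsilon)^{n-1}.\tag{6}$$

Since $\chi\ge3$, this implies $\epsilon\le cL$.

### 3.1 Valley functions

Write $x=(y,z)$ and $u=(u_y,u_z)$ in $\mathbb R^{n-1}\times\mathbb R$, and translate so that $x_0=0$. Put $a=8\epsilon$ and $Z=2\Delta/a$. Let $\psi:\mathbb R\to\mathbb R^{n-1}$ satisfy $\psi(0)=0$ and $\|\psi'\|\le3a$, with $\psi'$ being $(a/2)$-Lipschitz. Define

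$$f=F/2,\qquad F(y,z)=\|y-\psi(z)\|+a\max\{Z-z,0\}.\tag{7}$$

Then $f\in\mathcal C(1,\Delta)$.

Every point with $z<Z-1$ is nonstationary. Indeed, within distance one of it, the subgradients of $F$ have the form $(g,-\langle g,\psi'(z')\rangle-a)$ with $\|g\|\le1$ and $|z'-z|\le1$. Their inner products with $(\psi'(z),1)$ are at most $-a/2$. The corresponding convex combinations for $f$ therefore have norm greater than $a/8=\epsilon$.

Let $w_k=y_k-\psi(z_k)$ and $H_k=\|w_k\|$. An acceptable direction decreases $F$ by at least $\gamma\delta_k^2$. A direction that decreases $F$ by at least $3\delta_k^2$ is acceptable. If $u$ is accepted, then

$$H_{k+1}-H_k\le a\delta_k|u_z|,\qquad\big|H_{k+1}-\|w_k+\delta_ku_y\|\big|\le3a\delta_k|u_z|.\tag{8}$$

Call a poll set *aligned* if it contains a direction with $\|u_y\|\le5a$. By (5), this has probability at most $\bar q=m(5a)^{n-1}$. A set that is not aligned fails at $x_0$ for every stepsize, because $F(\delta u)-F(0)\ge\delta(\|u_y\|-4a)$.

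Put $N_0=\lfloor1/(100\bar q)\rfloor$. For any given $C$, taking $c$ small in (6) ensures, uniformly in $n\ge2$, that

$$\chi^C\exp\big(Cn\log^2(n/a)\big)\le\tau^{-N_0/4}.\tag{9}$$

### 3.2 Excursions from the valley floor

Fix a starting iteration $k_0$. With $s=(1-\tau)/2$ and $\lambda=\sqrt n/(a\tau)$, let

$$Y_k=\delta_k+\lambda H_k+s\sum_{k_0\le j<k}\delta_j.$$

Potentials that combine a stepsize with a distance are standard in the drift analysis of evolution strategies [2]. By (8), every iteration satisfies $Y_{k+1}-Y_k\le2\sqrt n\,\delta_k/\tau$.

**Lemma 3.1.** *Let iteration $k\ge k_0$ be fresh.*

*(i) $\mathbb E[Y_{k+1}^3\mid\mathcal F_k]\le Y_k^3-\frac s2\delta_kY_k^2$.*

*(ii) If $H_k\ge\sqrt n\,\delta_k/a$ and $\delta_k\le a/\sqrt n$, then iteration $k$ succeeds with conditional probability at least $\sqrt\tau$.*

*Proof.* (i) Put $\kappa(u)=1+\sqrt n|u_z|$. Call $u$ a *near tie* if

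$$\big|\|w_k+\delta_ku_y\|-H_k\big|\le4a\kappa(u)\delta_k/\sqrt n.$$

If the accepted direction is not a near tie, then (8) gives $H_{k+1}-H_k\le-a\delta_k/\sqrt n$. In that case, and also after a failure, $Y_{k+1}\le Y_k-s\delta_k$. Using (8) again for near ties, we obtain in all cases

$$Y_{k+1}\le Y_k-s\delta_k+\Xi\delta_k,\qquad\Xi=\tau^{-1}\sum_{\text{near ties }u}\kappa(u).$$

Since $\delta_k\le Y_k$, it follows that

$$Y_{k+1}^3\le Y_k^3-\big(s-3\Xi(1+\Xi)^2\big)\delta_kY_k^2.$$

Appendix B shows that, for every $w\in\mathbb R^{n-1}$ and $t\in(0,1]$,

$$\mathbb P\big(\big|\|w+u_y\|-\|w\|\big|\le t/\sqrt n\big)\le Ct^{1/4}.\tag{10}$$

Also $\mathbb P(\kappa(u)>a^{-1/2})\le4a$. Hence $\mathbb P(\Xi>0\mid\mathcal F_k)\le Ca^{1/8}$. The sixth moment of $1+\Xi$ is bounded independently of $n$. By the Cauchy–Schwarz inequality, the conditional mean of $3\Xi(1+\Xi)^2$ is at most $Ca^{1/16}\le s/2$.

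(ii) Let $\xi(u)=\langle w_k,u_y\rangle/H_k$. Then

$$F(x_k+\delta_ku)-F(x_k)\le\delta_k\xi(u)+\frac{\delta_k^2}{2H_k}+4a\delta_k|u_z|.$$

So $u$ is acceptable if $\sqrt n\,\xi(u)\le-4a\kappa(u)$. Because $\mathbb D$ is a PSS, some poll direction has $\xi(u)\le0$. A failure therefore requires a poll direction with $\sqrt n|\xi(u)|<4a\kappa(u)$. This has probability at most $m(4a+C\sqrt a)\le1-\sqrt\tau$. ∎

Let $h$ be the least integer with $s\tau^{-h/2}\ge112\sqrt n/\tau$, and put

$$\Theta=\frac{4\sqrt n\,\tau^{-h}}{a(1-\tau)}\le(n/a)^C.$$

A record iteration $k$ with $R_k\ge N_0$ is *low* if $H_k\le\Theta\delta_k$, and *high* otherwise. The *excursion* from a low iteration $k$ consists of $k$ and all later iterations before the next low one. Its length $\Lambda_k$ is the sum of its stepsizes.

**Lemma 3.2.** *There is $\Pi\le(n/a)^C$ such that $\mathbb E[\Lambda_k^3\mid\mathcal G_k]\le\Pi^3\delta_k^3$ whenever $k$ is low.*

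*Proof.* Take $k_0=k$. Consider a later high iteration $j$, and let $j'$ be the next record iteration. We claim that $\mathbb E[Y_{j'}^3\mid\mathcal G_j]\le Y_j^3$.

If $j$ fails, then $j'=j+1$ and $Y$ decreases. Suppose that $j$ succeeds. Since $2\sqrt n\,\delta_j/\tau\le Y_j$,

$$Y_{j+1}^3\le Y_j^3+14\sqrt n\,\delta_jY_j^2/\tau.$$

Iterations $j,\dots,j+h$ move the iterate by at most $\tau^{-h}\delta_j/(1-\tau)$. The function $\|y-\psi(z)\|$ is $2$-Lipschitz, so $H$ stays at least $H_j/2$. By (9), the stepsizes stay below $a/\sqrt n$.

Lemma 3.1(ii) now shows that iterations $j+1,\dots,j+h$ all succeed with probability at least $\tau^{h/2}$. In that case iteration $j+h+1$ is fresh, has stepsize at least $\tau^{-h}\delta_j$, and has $Y\ge Y_j/2$. Lemma 3.1(i) and optional stopping give

$$\mathbb E[Y_{j'}^3\mid\mathcal F_{j+1}]\le Y_{j+1}^3-\tfrac s8\tau^{-h/2}\delta_jY_j^2\le Y_j^3.$$

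This proves the claim.

Thus $Y^3$, observed at $k+1$ and at subsequent record iterations, is a nonnegative supermartingale until the next low iteration. It starts from $Y_{k+1}\le(1+\lambda\Theta+2\sqrt n/\tau)\delta_k$. Since $Y$ is at least $s$ times the length accumulated so far, Fatou's lemma completes the proof. ∎

### 3.3 A convex function with infinite expected complexity

**Theorem 3.1.** *Let (4) and (6) hold. There is a convex $f\in\mathcal C(L,\Delta)$ such that, for every polling order and all estimates with $e_k\le\gamma\delta_k^2/2$,*

$$\mathbb P\Big(T\ge\exp\big((cL/\epsilon)^{n-1}\big)\Big)\ge0.9.$$

*Moreover, $\mathbb E[T^\alpha]=\infty$ for every $\alpha\ge(\epsilon/(cL))^{n-1}$, and in particular $\mathbb E[T]=\infty$.*

*Proof.* Take $\psi=0$ in (7), and let $N\ge N_0$. With probability at least $(1-\bar q)^N$, none of $\mathbb U_0,\dots,\mathbb U_{N-1}$ is aligned. Then the first $N$ iterations fail, and iteration $N$ is low.

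Given this event, Lemma 3.2 bounds the expected total length of the excursions that start before an iteration $K$ by $K\Pi\chi\tau^N$. Stationarity requires a displacement of at least $Z-1\ge1$. Hence

$$\mathbb P(T>K)\ge(1-\bar q)^N\big(1-K\Pi\chi\tau^N\big).$$

The first claim follows from (9) with $N=N_0$ and $K=\lceil\tau^{-N_0/2}\rceil$. For the second, take $K=\lfloor\tau^{-N}/(2\Pi\chi)\rfloor$ and let $N\to\infty$. The moment is infinite when $\tau^{-\alpha}(1-\bar q)>1$, which holds in the stated range. ∎

### 3.4 A winding valley

Fix a unit vector $v_0\in\mathbb R^{n-1}$. Let $\psi'=3a(-1)^jv_0$ on $[15j,15j+3]$ for $j\in\mathbb Z$, and interpolate $\psi'$ linearly in between. Put $M=\lfloor Z/15\rfloor$. For $0\le j<M$, *core* $j$ is the set of points with $z\in[15j+1,15j+2]$.

Within distance one of core $j$, the function $F$ is convex and

$$F(x_k+\delta_ku)-F(x_k)=\|w_k+\delta_k\zeta_j(u)\|-H_k-a\delta_ku_z,\tag{11}$$

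where $\zeta_j(u)=u_y-3a(-1)^ju_zv_0$. The map $\zeta_j$ is $2$-Lipschitz.

A poll set *fits* core $j$ if it contains a direction with $\|\zeta_j(u)\|\le2a$. We need three facts.

**(F1)** By (11), an acceptable direction has $\|\zeta_j(u)\|<2H_k/\delta_k+a$. So a set that does not fit fails whenever $H_k\le a\delta_k/2$.

**(F2)** If two directions of one poll set have $y$-components of norm at most $Ca$, then they are equal or opposite. This holds because $U_t$ preserves angles, $\mathbb D$ is finite, and $a$ is small.

**(F3)** A set that fits a core is aligned, and no set fits two consecutive cores. Otherwise, by (F2), a single direction would serve for both, giving $6a|u_z|\le4a$ although $|u_z|$ is close to one.

A low iteration is *blocked* if its iterate lies in a core that its poll set does not fit. A blocked iteration can still succeed, but the next result shows that this cannot continue for long.

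**Lemma 3.3.** *The expected number of blocked iterations in any stage is at most $\exp(Cn\log^2(n/a))$.*

*Proof.* Let $k$ be a successful blocked iteration in core $j$, and write $\zeta=\zeta_j$. Let $h'\le C\log(n/a)$ be the least integer with $\Theta\tau^{h'}\le a$. We describe a sequence of events that ends the stage at the next record iteration. By (9), all its trial points are within distance one of $x_k$, and all its stepsizes are below $a/12$.

*Step 1: enlarging the stepsize.* Suppose that the first direction of a fresh iteration is within $a/8$ of the unit vector with $\zeta=0$ and positive last coordinate. Then $\|\zeta(u)\|\le a/4$ and $u_z\ge1/2$, so $u$ is acceptable by (11). By (5), iterations $k+1,\dots,k+h'-1$ all succeed with probability at least $(a/32)^{(n-1)h'}$. Whichever directions are accepted, (8) shows that iteration $i=k+h'$ has

$$\delta_i=\tau^{-h'}\delta_k,\qquad H_i\le\Theta\delta_k+\frac{a\tau\delta_i}{1-\tau}\le\frac{a\delta_i}{1-\tau}.$$

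*Step 2: landing near the floor.* There is a unit vector $u^*$ with $\zeta(u^*)=-w_i/\delta_i$ and $u^*_z\ge3/4$. With probability at least $(a\tau^{h'}/32)^{n-1}$, the first direction $u$ of iteration $i$ is within $a\tau^{h'}/8$ of $u^*$. Then $\|w_i+\delta_i\zeta(u)\|\le a\delta_k/4$, and $u$ is acceptable.

By (F1) and (F2), the only other direction that could be acceptable is $-u$, and convexity excludes it. So $u$ is accepted and $H_{i+1}\le a\delta_k/4$.

*Step 3: ending the stage.* With probability at least $2^{-h'-1}$, none of the next $h'+1$ fresh poll sets is aligned. By (F1), these iterations fail. The following iteration is a record iteration, and it fails by (F1) as well.

The product $\pi$ of the three probability bounds is at least $\exp(-Cn\log^2(n/a))$. Thus each blocked iteration is followed by at most one more in its stage, with conditional probability at least $\pi$. The expected number is therefore at most $2/\pi$. ∎

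**Theorem 3.2.** *Let (4) and (6) hold. There is $f\in\mathcal C(L,\Delta)$ such that, for every polling order and all estimates with $e_k\le\gamma\delta_k^2/2$,*

$$\mathbb P\left(T\ge\exp\Big(\frac{\Delta}{Lr}\Big(\frac{cL}{\epsilon}\Big)^n\Big)\right)\ge0.9.$$

*Proof.* Use the winding valley. Put $N=MN_0$ and $K=\lceil\tau^{-N/2}\rceil$. We first show that each of the following events has probability at least $0.99$.

1. None of $\mathbb U_0,\dots,\mathbb U_{N_0-1}$ is aligned.
2. Fewer than $M$ of $\mathbb U_0,\dots,\mathbb U_{N-1}$ are aligned.
3. Every low iteration $k$ with $z_k\le15(R_k+1)$ has $\Lambda_k\le1/4$.
4. The excursions from blocked iterations have total length less than $1/2$.
5. The excursions from low iterations $k<K$ with $R_k\ge N$ have total length less than $1/2$.

Events 1 and 2 follow from Markov's inequality and $N_0\bar q\le0.01$.

For Event 3, consider the iterations concerned in stage $R$. All but the last are successes, and at the last one $F$ has decreased from $F(0)$ by at most $15a(R+1)$. Their squared stepsizes thus sum to at most $15a(R+1)/\gamma+\chi^2\le C(R+1)\chi^2$. By Lemma 3.2, Event 3 fails with probability at most

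$$C\Pi^3\chi^3\sum_{R\ge N_0}(R+1)\tau^R.$$

By Lemmas 3.2 and 3.3, the expected lengths in Events 4 and 5 are at most

$$\exp\big(Cn\log^2(n/a)\big)\,\Pi\chi\sum_{R\ge N_0}\tau^R\qquad\text{and}\qquad K\Pi\chi\tau^N.$$

All three quantities are below $0.005$ by (9).

Assume now that the five events occur. Iteration $k_{-1}=N_0$ is low and has iterate $0$. For $0\le j<M$, let $k_j\le\infty$ be the first low iteration with $z>15j+2$. We show by induction that if $k_j<\infty$, then some low iteration in $[k_{j-1},k_j)$ polls a set that fits core $j$. By (F3), the stages so obtained are strictly increasing in $j$.

By the induction hypothesis, low iterations $k\in[k_{j-1},k_j)$ have $R_k\ge j$. They also have $z_k\le15j+2$, so Event 3 applies to them. The iterate at $k_{j-1}$ lies before core $j$, by Event 3 at the previous step or because it is $0$. The low iterates therefore cross core $j$ in moves of at most $1/4$, and the excursions starting inside it have total length at least $3/4$. By Event 4, one of these starts at an iteration that is not blocked. This completes the induction.

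The same use of Event 3 shows that $z\le15(M-1)+9/4$ up to iteration $k_{M-1}$, or forever if $k_{M-1}=\infty$. If $k_{M-1}<\infty$, then $M$ different aligned sets have been polled at record iterations, so $R_{k_{M-1}}\ge N$ by Event 2. Event 5 then limits the further displacement up to iteration $K$ to less than $1/2$.

Hence $z_k<Z-1$ for all $k\le K$, and $T>K$. Finally, $\log K\ge cMN_0\ge\Delta(c/\epsilon)^n$. ∎

## 4 Complexity and Clarke stationarity for arbitrary polling orders

A stage whose poll set contains a good descent direction cannot end unless the iterate moves away or an estimate is badly wrong. To bound the number of stages, we must show that moving changes $f$. This is not automatic, since the polling order may pass over a good direction in favor of a barely acceptable one. The key observation is that two successful fresh steps spread the iterate over a full-dimensional set, whichever directions are accepted.

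Let Assumption 2.1 hold. If $x$ is nonstationary, separation gives a unit vector $v(x)$ whose inner product with every subgradient on $\mathcal B(x,1)$ is at most $-\epsilon$. By Lebourg's mean value theorem [6, Theorem 2.3.7], $f$ decreases on this ball at rate at least $\epsilon$ along $v(x)$. It decreases at rate at least $\epsilon/2$ along every unit vector within $\epsilon/2$ of $v(x)$.

Call iteration $k$ *noisy* if $e_k>\epsilon\delta_k/8$. Given $\mathcal G_k$, this has probability at most $64\delta_k^2/\epsilon^2$. We obtain the following property.

**(D)** Suppose that $x$ is nonstationary, $\|x_k-x\|\le1/2$, $\delta_k\le\epsilon/16$, and iteration $k$ is not noisy. Then every poll direction within $\epsilon/2$ of $v(x)$ is acceptable.

Put $q=(\epsilon/16)^{n-1}$, which by (5) bounds from below the measure of a cap of radius $\epsilon/4$. A fresh iteration is *small* if its stepsize is at most $\bar\delta=\tau^3\epsilon/16$.

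The *block* of a fresh iteration $k$ is the longest run of at most three consecutive fresh iterations starting at $k$. Let $\pi_k$ be the probability, given $\mathcal F_k$, that it contains at least two successes. The *variation* of a set of iterations is the sum of $|f(x_{j+1})-f(x_j)|$ over it.

**Lemma 4.1.** *Let $k$ be fresh, with $\delta_k\le\tau^3/8$ and $x_k$ within $1/2$ of a nonstationary point $x$. Given $\mathcal F_k$, the expected variation of its block is at least $c^n\pi_k^3\epsilon\delta_k$. If $k$ is small, then iterations $k$ and $k+1$ both succeed with conditional probability at least $q^2/2$.*

*Proof.* A second success arises from one of three patterns: success–success, success–failure–success, or failure–success–success. The point reached is $x_k+\delta'(u+\theta u')$, where the pattern determines $\delta'\in\{\delta_k,\tau\delta_k\}$ and $\theta\in\{1,1/\tau\}$. For each pattern, $(u,u')$ is one of $m^2$ pairs taken from two unused poll sets. Each of these pairs consists of independent uniform vectors.

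For $\eta>0$, consider

$$\mathcal S=\big\{\zeta\in\mathcal B(0,2/\tau):|f(x_k+\delta'\zeta)-f(x_k)|\le\eta\epsilon\delta_k\big\}.$$

Every line parallel to $v(x)$ meets $\mathcal S$ in a set of diameter at most $2\eta/\tau$. Thus $\operatorname{vol}(\mathcal S)\le\eta(2/\tau)^n\omega_{n-1}\le C^n\eta\,\omega_n$.

By Lemma 2.2, the probability that a second success occurs with a value within $\eta\epsilon\delta_k$ of $f(x_k)$ is at most $6m^2\sqrt{C^n\eta}$. This is at most $\pi_k/2$ for $\eta=c^n\pi_k^2$. So the variation exceeds $\eta\epsilon\delta_k$ with probability at least $\pi_k/2$.

For the last claim, (D) shows that each of the two iterations succeeds with conditional probability at least $3q/4$. ∎

Let $J=\lceil q^{-1}\log(100(9/\epsilon)^n)\rceil\le(C/\epsilon)^n$. Let $R_\circ$ be any integer with

$$\delta_0\tau^{R_\circ}\le(1-\tau)\tau\bar\delta.\tag{12}$$

For $i\ge0$, *window* $i$ consists of the $J$ stages beginning with stage $R_\circ+iJ$. It is *dense* if the sets $\mathbb U_R$ of these stages together come within $\epsilon/2$ of every unit vector.

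The sphere has an $(\epsilon/4)$-net of at most $(9/\epsilon)^n$ points. Hence each window is dense with probability at least $0.99$, independently of the others. For any $B$, at least half of the first $B$ windows are dense with probability at least $0.98$.

**Lemma 4.2.** *Suppose that window $i$ is dense, starts at a nonstationary point $x$, and contains no noisy record iteration. Then the iterate leaves $\mathcal B(x,1/2)$ during the window. The window contains at least $iJ$ small iterations, and the stepsizes of its small iterations sum to at least $\tau\bar\delta$.*

*Proof.* Some stage $R$ of the window has a direction of $\mathbb U_R$ within $\epsilon/2$ of $v(x)$. By (D), its failing record iteration takes place outside $\mathcal B(x,1/2)$.

By (12), the first $iJ$ successes of the window have stepsizes at most $\tau\bar\delta$ and total length less than $1/2$. So these successes all occur, and each is followed by a small iteration.

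If no stepsize in the window exceeds $\tau\bar\delta$, then the small iterations following its successes have stepsizes summing to at least $1/2$. Otherwise, the first iteration whose stepsize exceeds $\tau\bar\delta$ follows a success and is small. ∎

Let $R^*=\sup_{k<T}R_k$ and $S=\sum_k\delta_k^2/\delta_0^2$, disregarding the trivial case $T=0$. By (3), $\mathbb E[S]\le C\Delta$. Since $b_k\le S$, equation (2) gives $\delta_k\ge\delta_0\tau^{R^*+S}$ for $k<T$. Therefore

$$T\le S\,\tau^{-2(R^*+S)}.\tag{13}$$

**Theorem 4.1.** *Let (4) and Assumption 2.1 hold. For every $f\in\mathcal C(L,\Delta)$ and every polling order,*

$$\mathbb P\left(T\le\chi^C\exp\Big(\frac{\Delta}{Lr}\Big(\frac{CL}{\epsilon}\Big)^{7n}\Big)\right)\ge0.9.$$

*Proof.* Each iteration belongs to at most three blocks. By Lemma 4.1 and (3), the stepsizes of the small iterations before $T$ have expected sum at most $C^n\Delta/(q^6\epsilon)$. By Assumption 2.1 and (3), the expected number of noisy iterations is at most $64\sigma^2\epsilon^{-2}\,\mathbb E\sum_k\delta_k^2\le C\Delta/\epsilon^2$.

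By Lemma 4.2, the expected number of dense windows completed before $T$ is thus at most $B_0=\Delta(C/\epsilon)^{6n}$. Take $B=\lceil100B_0\rceil$ and the least $R_\circ$ satisfying (12), so that $R_\circ\le C\log(\chi/\epsilon)$. Then

$$\mathbb P(R^*\ge R_\circ+BJ)\le0.02+0.02.$$

Since $S\le C\Delta$ with probability at least $0.99$, the result follows from (13). ∎

The proof of [9, Theorem 6.1] uses a convergent subsequence of failures along which the poll directions are dense. In the unconstrained case, no such subsequence is needed.

**Corollary 4.1.** *Let $f$ be locally Lipschitz and bounded from below, and let Assumption 2.1 hold. For every polling order, almost surely every accumulation point of $\{x_k\}$ is Clarke stationary.*

*Proof.* By upper semicontinuity of $\partial f$, the points that are not Clarke stationary are covered by countably many open balls $\mathcal O$ with the following property. For some parameters satisfying (4), $f$ is $L$-Lipschitz within distance $2r$ of $\mathcal O$, and no point of $\mathcal O$ is $(r,\epsilon)$-stationary. Lemmas 4.1 and 4.2 are local, so they apply on each such ball.

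By Lemmas 2.1 and 4.1, the fresh iterations with $x_k\in\mathcal O$ almost surely have summable stepsizes. Every step that ends in $\mathcal O$ is followed by such an iteration, so these steps have finite total length. Since $\delta_k\to0$, an accumulation point in $\mathcal O$ must be the limit of the whole sequence. This contradicts Lemma 4.2, because almost surely infinitely many windows are dense and only finitely many iterations are noisy. ∎

## 5 A matching upper bound for memoryless polling

**Assumption 5.1.** The estimates of iteration $k$ are a fixed measurable function of $(x_k,\delta_k,U_{t_k})$ and a seed. The seeds are i.i.d. and independent of the matrices, and the bound of Assumption 2.1 holds for all values of $(x_k,\delta_k,U_{t_k})$. The accepted direction is either always the first acceptable one in the order $d_1,\dots,d_m$, or always the one with the least estimate, with ties broken by that order.

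We first measure the progress that a stage would make if its poll set were independent of the past.

**Lemma 5.1.** *Let Assumption 5.1 hold. Consider the variant of Algorithm 1 in which fresh iterations draw their poll sets independently of the list. Suppose that stage $R$ begins at iteration $j$, with $x_j$ nonstationary, $\delta_j\le c\epsilon^2$, and $U_R$ independent of $\mathcal F_j$. Then the variation $V_R$ of this stage satisfies*

$$\mathbb E[e^{-V_R}\mid\mathcal F_j]\le e^{-\mu},\qquad\mu=(c\epsilon)^n.$$

*Proof.* With probability at least $q$, the first direction of $\mathbb U_R$ is within $\epsilon/4$ of $v(x_j)$. Condition on such a matrix $U_R$.

Cut the stage into successive pieces, each being one record iteration or one block. Let $\Lambda$ and $W$ be the sum of stepsizes and the variation accumulated since iteration $j$. Stop after the first piece at which $\Lambda\ge\Lambda_*:=\tau^4/8$ or the stage ends.

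Every piece considered starts within $1/2$ of $x_j$, with stepsize between $\delta_j$ and $\tau^3/8$. The record iterations have stepsize $\delta_j$. There are at most $1/\delta_j$ pieces, and at the end $W\le\Lambda\le1$.

We claim that $\delta+c_1\Lambda-C^nW/\epsilon$ is a supermartingale along the pieces, where $\delta$ is the current stepsize and $c_1=\tau^2(1-\tau)/6$. A piece starting at $k$ increases $\delta+c_1\Lambda$ by at most $C\delta_k$. There are three cases.

- *A record iteration.* With probability at least $3/4$ it is not noisy. Under either polling rule, it then decreases $f$ by at least $\epsilon\delta_k/2-2e_k\ge\epsilon\delta_k/4$.
- *A block with $\pi_k\ge\tau^3(1-\tau)/2$.* By Lemma 4.1, its expected variation is at least $c^n\epsilon\delta_k$.
- *Any other block.* If it contains at most one success, its failures outnumber its successes. The expected change in the stepsize is therefore at most $(\tau-1+\pi_k\tau^{-3})\delta_k\le-(1-\tau)\delta_k/2$. Meanwhile $c_1\Lambda$ grows by at most $3c_1\tau^{-2}\delta_k=(1-\tau)\delta_k/2$.

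This proves the claim.

By (D), the stage can end during these pieces only at a noisy record iteration. That has probability at most $64\delta_j/\epsilon^2\le1/2$. Optional stopping gives

$$C^n\,\mathbb E[W]/\epsilon\ge c_1\Lambda_*/2-\delta_j\ge c.$$

Finally, $e^{-V_R}\le e^{-W}\le1-W/2$. Removing the conditioning yields the bound $1-c^nq\epsilon\le e^{-\mu}$. ∎

In Algorithm 1 this independence fails. The set $\mathbb U_R$ may have been polled at an earlier fresh iteration, so the iterate can carry information about it.

We show that it carries too little. The first $N$ poll sets are all drawn while the stage number is still of order $\sqrt N$. Two later fresh successes then blur the iterate at the current scale, which bounds its conditional density given those $N$ sets. The loss is exponential in $\sqrt N+\Delta$, whereas Lemma 5.1 gains an exponential in $N$. Transferring a bound from independent data through a bounded density ratio is the max-information argument of adaptive data analysis [7].

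**Theorem 5.1.** *Let (4) and Assumption 5.1 hold. For every $f\in\mathcal C(L,\Delta)$, with probability at least $0.9$,*

$$T\le\exp\left(\Big(\frac{\Delta}{Lr}+\log\chi\Big)\Big(\frac{CL}{\epsilon}\Big)^n+\Big(\frac{CL}{\epsilon}\Big)^{3n}\right).$$

*Proof.* For a large constant $A$, put

$$N=\big\lceil(\Delta+\log\chi)(A/\epsilon)^n+(A/\epsilon)^{3n}\big\rceil.$$

By (3), there is $\bar S=C\Delta$ such that $\max\{S,V\}\le\bar S$ with probability at least $0.98$. By (13), it suffices to show that the event

$$\mathscr E=\{R^*\ge N,\ \max\{S,V\}\le\bar S\}$$

has probability at most $0.05$.

Let $R_\circ$ be the least integer with $\delta_0\tau^{R_\circ}\le(1-\tau)\tau\bar\delta/N$. Put $B=2+\lceil4\sqrt{N/J}\rceil$ and $\bar R=R_\circ+BJ$. Then $\bar R\le C(\log\chi+\sqrt{NJ})$. Recall that $J\le(C/\epsilon)^n$ and $\mu=(c\epsilon)^n$. It follows that

$$\frac{n\big(\bar R+\bar S+\log(\chi N)\big)}{\mu N}\to0\quad\text{as }A\to\infty,\tag{14}$$

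uniformly in $n,\epsilon,\Delta,\chi$. In particular, we may assume that $\bar R+\bar S+1\le N/2$.

*Part 1: the list is drawn early.* Let $k_i$ be the $i$th small iteration. Before $k_{2N}$, each stage $R\ge R_\circ$ contains at most $2N+1$ record iterations, since each of their successes is followed by a small iteration. The probability that one of these record iterations is noisy is at most

$$64(2N+1)\epsilon^{-2}\sum_{R\ge R_\circ}\delta_0^2\tau^{2R}\le C/N\le0.01.$$

Suppose that none is noisy and that at least half of the first $B$ windows are dense. If stage $\bar R$ began before both $T$ and $k_{2N}$, then Lemma 4.2 would give at least $J(B/2-1)^2/2\ge2N$ earlier small iterations. This is impossible.

Thus, apart from probability $0.03$, the event $\mathscr E$ implies that $k_{2N}<T$ and $R_{k_{2N}}<\bar R$.

*Part 2: the iterate is blurred.* Let $\beta=q^2/(4m^2)$. For $N<i\le2N$, let $\mathscr A_i$ be the event that iterations $k_i$ and $k_i+1$ succeed and that none of the $m^2$ pairs of their poll directions is exceptional in Lemma 2.2.

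By Lemma 4.1, $\mathbb P(\mathscr A_i\mid\mathcal F_{k_i})\ge q^2/4$ when $k_i<T$. The event $\mathscr A_i$ is decided before iteration $k_{i+2}$. Hence the probability that $k_{2N}<T$ and no $\mathscr A_i$ occurs is at most $\exp(-q^2\lfloor N/2\rfloor/4)\le0.01$.

Describe the state at iteration $k$ by $\Sigma_k=(x_k,\ell_k,b_k,R_k)$. Suppose that $\mathscr E$ and $\mathscr A_i$ occur and that $R_{k_{2N}}<\bar R$. Then $\Sigma_{k_i+2}$ lies in the set $\mathcal Q$ of states $(x,\ell,b,R)$ with

$$0\le R\le\bar R,\qquad0\le b\le\bar S,\qquad-b\le\ell\le R,\qquad\|x-x_0\|\le D:=C\chi^2N.$$

Here $\ell\ge-b$ because the stepsize is at most $\delta_0$. For the last bound, the steps longer than $\tau\bar\delta$ have total length at most $\delta_0^2\bar S/(\tau\bar\delta)$, and at most $2N+2$ other steps have been taken. The set $\mathcal Q$ involves at most $N^3$ triples $(\ell,b,R)$.

*Part 3: comparison with an independent list.* Let $\mathcal L=(U_0,\dots,U_{N-1})$. Start the method from a state $\Sigma\in\mathcal Q$, using $\mathcal L$ at record iterations and new independent poll sets at fresh ones. Let $G(\Sigma,\mathcal L)$ be the probability, given $\mathcal L$, that it reaches stage $N$ through nonstationary points only and with variation at most $\bar S$.

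For a fixed $\Sigma$, Lemma 5.1 applies successively to the stages strictly between $N/2$ and $N$. Their record stepsizes are at most $\bar\delta/N\le c\epsilon^2$. Markov's inequality gives

$$\mathbb E\,G(\Sigma,\mathcal L)\le e^{\bar S-\mu N/3}.\tag{15}$$

Return to the actual run. For $i>N$ we have $t_{k_i}\ge i>N$, and every smaller index has already been used. So $\mathcal L$ is $\mathcal F_{k_i}$-measurable, and poll sets drawn later are not reused before stage $N$. By Assumption 5.1, the probability of the continuation just described, given $\mathcal F_{k_i+2}$, equals $G(\Sigma_{k_i+2},\mathcal L)$.

On $\mathscr A_i\cap\{\Sigma_{k_i+2}\in\mathcal Q\}$ we have $\delta_{k_i}\ge\tau^{\bar R+\bar S}$. By Lemma 2.2, the law of $x_{k_i+2}$ given $\mathcal F_{k_i}$, restricted to this event, has density at most $m^2\tau^{-n(\bar R+\bar S)}/(\beta\omega_n)$. This bound is deterministic. Fubini's theorem and (15) therefore give

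$$\mathbb E\Big[\mathbf 1_{\mathscr A_i}\mathbf 1_{\{\Sigma_{k_i+2}\in\mathcal Q\}}\,G(\Sigma_{k_i+2},\mathcal L)\Big]\le\frac{m^2}{\beta}\,\tau^{-n(\bar R+\bar S)}\,N^3D^n\,e^{\bar S-\mu N/3}.$$

By (14) and $1/q\le N$, the sum of these bounds over $N<i\le2N$ is at most $0.01$ when $A$ is large. Adding the three parts gives $\mathbb P(\mathscr E)\le0.05$. ∎

**Corollary 5.1.** *Use exact function values and either polling rule of Assumption 5.1. Let (4) and (6) hold, and let $\Delta/(Lr)\ge(L/\epsilon)^{2n}$. Let $T^\star$ be the least $K$ such that $\mathbb P(T\le K)\ge1/2$ for every $f\in\mathcal C(L,\Delta)$. Then*

$$\frac{\Delta}{Lr}\Big(\frac{cL}{\epsilon}\Big)^n\le\log T^\star\le\frac{\Delta}{Lr}\Big(\frac{CL}{\epsilon}\Big)^n.$$

*Proof.* Combine Theorems 3.2 and 5.1. Under these hypotheses, the additional terms in Theorem 5.1 are absorbed by increasing $C$. ∎

## 6 Discussion

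The index rule of StoDARS does secure Clarke stationarity with a bounded number of poll directions, for every polling order. It does not secure a finite expected cost, even on convex functions. A small poll set rarely finds the descent cone of a narrow valley, and every miss shrinks the stepsize at which the eventual hit is used.

Several questions remain open. For arbitrary polling orders, the exponent of $L/\epsilon$ in $\log T$ is only located between $n$ and $7n$. We do not know whether the additive term $(CL/\epsilon)^{3n}$ in Theorem 5.1 is needed. The lower bounds use a starting point on the valley floor, and none of the results covers constraints or a search step.

## Appendix A. Proof of Lemma 2.1

Let $\nu=\gamma\tau^2/2$ and $\Phi_k=f(x_k)-\inf f+\nu\delta_k^2$. At a success,

$$f(x_{k+1})-f(x_k)\le-\gamma\delta_k^2+e_k\le-\frac{\gamma\delta_k^2}2+\frac{e_k^2}{2\gamma\delta_k^2}.$$

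At both successes and failures, it follows that

$$\Phi_{k+1}-\Phi_k\le-\nu(1-\tau^2)\delta_k^2+\frac{e_k^2}{2\gamma\delta_k^2}.$$

By Assumption 2.1, the conditional mean of the right-hand side is at most $-\gamma\tau^2(1-\tau^2)\delta_k^2/4$. Summing and using $\Phi_0\le2\Delta$ gives the first bound in (3).

An iteration increases $f$ by at most $e_k$. Hence $V\le\Delta+2\sum_ke_k$, and $\mathbb E[e_k]\le\gamma\,\mathbb E[\delta_k^2]$ gives the second bound.

Both $\sum_k\delta_k^2$ and $\sum_ke_k^2/\delta_k^2$ have finite mean, so their terms tend to zero almost surely. Then $b_k$ is bounded, and $\ell_k\to\infty$ by (2). ∎

## Appendix B. Proof of inequality (10)

A coordinate of a uniform point on the circle lies in a given interval of length $l$ with probability at most $C\sqrt l$. For $n=2$, the event in (10) confines $u_y$ to two intervals of length at most $2t$, which proves the bound.

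Let $n\ge3$, $t'=t/\sqrt n$, and $\rho=\|u_y\|$. By (5), $\mathbb P(\rho\le3\sqrt t)\le3\sqrt t$. Suppose that $\rho>3\sqrt t$ and that the event in (10) occurs. The triangle inequality gives $2\|w\|\ge\rho-t'\ge2t'$. Therefore

$$\big|2\langle w,u_y\rangle+\rho^2\big|\le t'(2\|w\|+t')\le3t'\|w\|.$$

So the cosine of the angle between $w$ and $u_y$ lies in an interval determined by $\rho$, of length $3t'/\rho\le\sqrt{t/n}$.

This cosine is independent of $\rho$ and is distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. For $n\ge4$, its density is at most $\sqrt n$, so the probability is at most $\sqrt t$. For $n=3$, the bound for the circle gives $Ct^{1/4}$. ∎
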